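# On the Limits of Cache-Aided Delivery of Updated Content: What One Receiver Reveals About Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** When files change after the caches have been filled, a cache is only correlated with what its receiver requests. For one receiver, the value of such a cache is given by the information bottleneck curve of the update. This paper asks how far that curve determines the performance of a broadcast network with $K$ receivers. We consider $N$ independent files, uniform demands, and an arbitrary memoryless update applied to every file. It is shown that the curve determines (i) the optimal rate *saving* within a factor of $e$, and (ii) the optimal *rate* within a factor of $2\sqrt{\min\{K,N\}}$, up to a doubling of the memory. Our main result is that the square root is unavoidable when files are compressed individually in the caches. We construct two updates with identical single-receiver curves whose optimal rates under such placement differ by a factor of order $\sqrt{\min\{K,N\}}$, with arbitrary nonlinear compression and delivery allowed. We also determine the exact rate-memory trade-off under uncoded placement, for any probability that a file is updated.

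## I. Introduction

Coded caching lets one transmission serve many receivers, because each receiver can cancel the packets intended for the others [1], [2]. Cancellation requires exact copies, and a cache has none once the content has been updated. Hassanzadeh, Tulino, Llorca and Erkip [3] modeled this situation by filling the caches from an original library and serving demands from a correlated, updated one. Their scheme multicasts the old versions and then sends refinements. They upper bound its rate, but give no converse for the dynamic setting.

With one receiver, the problem is source coding with rate-limited side information [4], [5]. Its solution is the information bottleneck curve [6] of the old and new versions. For static independent files this curve is a line determined by the file entropy, and the entropy also determines the trade-off for any number of receivers. The dynamic bound of [3] likewise depends on the update channel through a single entropy parameter.

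This paper asks whether that is a general fact: *does the single-receiver trade-off of an update determine its trade-off in a network?* The answer depends on whether we measure the traffic that caching removes or the traffic that remains.

### A. Related Work

Single-cache problems with correlated content are studied in [7], [8]. The closest multi-receiver work is that of Lim, Wang and Gastpar [9], where receivers compute functions of the library and of requests known to all decoders. They give general inner and cut-set bounds, and prove constant gaps for file selection with uniform requests. Static correlated libraries are treated in [10], [11]. Updates or side-information errors of bounded Hamming weight appear in [12]–[14], for network-coded multicast, cache refreshing and index coding, respectively.

Sun and Jafar [15] showed that two-user computation broadcast problems with equal entropies can have different capacities. See [16] for a recent example in distributed computation, and [17] for graph-based bounds on nonlinear computation broadcast. In computation broadcast the side information is prescribed. In our separation the caches are optimized, and the gap grows polynomially with the network.

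Several of our tools are known. The scheme splits a Slepian–Wolf code [18] into a public part and a key, as in secret-key agreement [19]. Binning for two receivers with complementary side information appears in [20]. Lemma 1 adapts the converses of [2], [9], [21]. The main converse uses conditionally independent copies, a device from the study of non-Shannon inequalities [22], on an update that resembles pointer chasing [23].

### B. Contributions

Our results concern the dynamic setting of [3]. Except in the second item, every file is updated.

- We propose a scheme in which receivers use the refinements *before* canceling interference (Theorem 1).
- We find the exact trade-off under uncoded placement for all $K$, $N$, memory sizes and update probabilities (Theorem 2). This improves [3, Theorem 2] and supplies a matching converse.
- We show that the single-receiver curve gives the optimal saving, over all schemes, within a factor of $e$ (Theorem 3).
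- We show that the curve gives the optimal rate within a factor of $2\sqrt{\min\{K,N\}}$, up to a doubling of the memory (Theorem 4). Under individually compressed placement, no formula based on the curve can improve this order, for any constant factor in memory (Theorem 5).

### C. Paper Organization

Sec. II sets up the model and Sec. III describes the scheme. Secs. IV and V state the results for uncoded and compressed placement. Sec. VI gives a numerical comparison, and Sec. VII concludes. Proofs are collected in the appendices.

## II. Network Model and Problem Formulation

A sender reaches $K$ receivers over an error-free shared link. The original library $\mathbf W=(\mathbf W_1,\dots,\mathbf W_N)$ has $N$ files of $F$ symbols, all i.i.d. with law $p(w)$. The new version $\mathbf V_n$ is the output of a memoryless *update channel* $p(v|w)$ with input $\mathbf W_n$. Alphabets are finite and logarithms are binary.

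Independently for each $n$, the version to be delivered is $\mathbf U_n=\mathbf V_n$ with probability $\pi$, and $\mathbf U_n=\mathbf W_n$ otherwise. The sender knows which files were updated. **We take $\pi=1$ except in Theorem 2.** The demand $\mathbf d$ is uniform on $\{1,\dots,N\}^K$ and independent of the files.

A scheme has three parts.

- **Cache Encoder:** receiver $k$ stores a function $Z_k$ of $\mathbf W$, of at most $MF$ bits.
- **Multicast Encoder:** the sender forms a binary codeword $Y$ from the demand, the updated library and the caches. Our lower bounds hold even if it also knows $\mathbf W$.
- **Multicast Decoders:** receiver $k$ estimates $\mathbf U_{d_k}$ from $(\mathbf d,Y,Z_k)$.

The rate is the expected length of $Y$ divided by $F$. The error probability must vanish for every demand as $F\to\infty$.

**Definition 1.** A placement is *individually compressed* if $Z_k=(Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,n}$ is an arbitrary function of $\mathbf W_n$. It is *uncoded* if each $Z_k$ is a compressed copy of a fixed set of at most $MF/H(W)$ library symbols.

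Individual compression is the design principle advocated in [3], since replacing a file then leaves the rest of each cache intact. The scheme of [3] uses uncoded placement.

**Definition 2.** $R^*(M)$ is the least $R$ such that $(M,R)$ is in the closure of the achievable pairs. The functions $R_{\rm ind}(M)$ and $R_{\rm unc}(M)$ are defined in the same way for individually compressed and uncoded placement.

**Definition 3.** The *single-receiver curve* and its deficit are
$$B(x)=\max_{X-W-V,\;I(X;W)\le x} I(X;V),\qquad \Delta(x)=I(W;V)-B(x).$$

The function $B$ is concave and nondecreasing, and $B(x)\le x$. For $K=1$ we have $R^*(M)=H(V)-B(M/N)$, which also follows from Theorem 1 and Lemma 1 below.

Let $m=M/N$ and $\nu=\min\{K,N\}$. Let $\kappa$ be the number of distinct requested files, and put
$$\bar\kappa=\mathbb E\kappa=N\big(1-(1-1/N)^K\big),\qquad R_0=\bar\kappa H(V|W).$$
The rate $R_0$ is needed even with unlimited memory.

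## III. Proposed Refine-First Scheme

**Motivating Example:** Take the two-receiver, two-file example of [3], with $H(W)=H(V)=1$ and $H(V|W)=1/2$. Receiver $j$ stores the $j$th half of both old files and requests new file $j$. The scheme of [3] has load $3/2$.

Instead, hash half $j$ of new file $n$ to two strings $S_{n,j}$ and $Q_{n,j}$, each of about $F/4$ bits. Broadcast the four strings $S_{n,j}$. Each receiver can now update both halves in its cache, including the half it did not request, and compute their second hashes. The single transmission $Q_{1,2}\oplus Q_{2,1}$ completes the delivery. The load is $5/4$, which is optimal for these caches by (4) below.

**Proposed Scheme:** For integers $0\le\tau\le K$, let
$$c_j(\tau)=\frac{\binom{K-j}{\tau}}{\binom K\tau}=\frac{\binom{K-\tau}{j}}{\binom Kj},\qquad r_\kappa(\tau)=\sum_{j=1}^{\kappa}c_j(\tau),$$
and interpolate linearly between integers. Thus $c_j(\tau)$ is the probability that a random set of $j$ receivers misses a given set of $\tau$ receivers. It is convex and nonincreasing in $\tau$. Its mean under a binomial$(K,\mu)$ law is $(1-\mu)^j$, so Jensen's inequality gives
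$$r_\kappa(K\mu)\le\sum_{j=1}^\kappa(1-\mu)^j=\frac{1-\mu}{\mu}\big(1-(1-\mu)^\kappa\big).\tag{1}$$

We use the following delivery code.

**Fact 1** ([2])**.** Suppose each file has one packet for every set of $\tau$ receivers, known to those receivers, and all packets have equal length. Any demand with $\kappa$ distinct files can be served by $\sum_{j=1}^\kappa\binom{K-j}{\tau}$ XORs of packets of the requested files. The load is $r_\kappa(\tau)$ files.

Fix auxiliary variables with $(X_0,X_1)-W-V$, and split the files into packets as in Fact 1.

### A. Cache Encoder

Each old packet is quantized into a base description $X_0$ and a further description $X_1$. Every receiver stores the base description. The $\tau$ receivers assigned to the packet also store the further one.

### B. Multicast Encoder

Each packet of a requested new file is hashed to a *refinement* $S$ of rate $H(V|X_0,X_1)$ and a *key* $Q$ of rate $I(X_1;V|X_0)$. All refinements are broadcast. The receivers assigned to a packet then decode its new version and compute its key. The keys are now exact common side information, and they are delivered by Fact 1.

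**Theorem 1.** For any finite-valued $(X_0,X_1)-W-V$ and any $\mu\in[0,1]$, individually compressed placement achieves
$$m=I(X_0;W)+\mu I(X_1;W|X_0),$$
$$R=\bar\kappa H(V|X_0,X_1)+\mathbb E[r_\kappa(K\mu)]\,I(X_1;V|X_0).$$

*Proof.* See Appendix A.

## IV. Performance with Uncoded Cache Placement

Let $\kappa'$ be the number of distinct requested files that were not updated.

**Theorem 2.** For every update channel, every $\pi\in[0,1]$, and $M=\mu NH(W)$ with $\mu\in[0,1]$,
$$R_{\rm unc}(M)=\pi\bar\kappa H(V|W)+I(W;V)\,\mathbb E[r_\kappa(K\mu)]+H(W|V)\,\mathbb E[r_{\kappa'}(K\mu)].$$

*Proof.* See Appendix C.

For $\pi=1$ the last term vanishes. Coded multicasting is then paid for at the file size $I(W;V)$, whereas delivering the old version first pays for it at size $H(W)$.

The notion of $\delta$-correlation in [3] assumes equal entropies. In that case uncoded placement is order-optimal in total rate.

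**Corollary 1.** If $\pi=1$ and $H(V)=H(W)$, then $R_{\rm unc}(M)\le5R^*(M)$.

*Proof.* See Appendix C.

## V. Performance with Compressed Cache Placement

### A. The Rate Saving

Let $G(M)=R^*(0)-R^*(M)=\bar\kappa H(V)-R^*(M)$.

**Theorem 3.** For every update channel and all $K,N,M$,
$$\frac1e\,\bar\kappa\,B\big((\bar\kappa+1)m\big)\le G(M)\le\bar\kappa\,B\big((\bar\kappa+1)m\big).$$
If $K\ge2$ and $m$ are fixed and $N\to\infty$, every limit point of $G(mN)$ lies between $\frac23KB\big(\frac{K+1}2m\big)$ and $KB\big(\frac{K+1}2m\big)$. Individually compressed placement achieves both lower bounds.

*Proof.* See Appendix D.

Up to a constant, each requested file gains as much as it would from one cache pooling the memory of $\bar\kappa$ receivers.

### B. The Remaining Rate

Theorem 3 says little about the rate when caching removes most of the traffic. For that regime, define
$$E(M)=\max_{h\in\{1,\dots,\nu\}}\ \mathbb E[\min\{\kappa,h\}]\,\Delta(hm).$$

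**Theorem 4.** For every update channel and all $K,N,M$,
$$R^*(M)\ge R_0+E(M),\qquad R_{\rm ind}(2M)\le R_0+2\sqrt\nu\,E(M).$$

*Proof.* See Appendix D.

### C. The Square Root Is Necessary

One might hope to remove the factor $\sqrt\nu$ by adding more layers of descriptions. The following pair of updates rules out this and every other individually compressed design.

Let $\nu\ge32$, and set
$$s=\lfloor\sqrt{\nu/8}\rfloor,\qquad t=3\nu s,\qquad T=st,\qquad D=s^3.$$
Let $\mathbb F$ be the field with $2^T$ elements. Since $D2^t\le2^T$, we can fix an injection $\xi:\mathbb Z_D\times\{0,1\}^t\to\mathbb F$.

An old symbol is a pair $W=(f,g)$ with independent uniform components:

- a polynomial $f$ over $\mathbb F$ of degree less than $s$, with entropy $sT$;
- a table of pointers $g:\mathbb Z_D\to\{0,1\}^t$, with entropy $Dt=s^2T$.

Each update channel draws a fresh uniform address $a\in\mathbb Z_D$ and outputs
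$$p_0:\ V=\big(a,\ g(a),\ f(\xi(a,0))\big),\qquad p_1:\ V=\big(a,\ g(a),\ f(\xi(a,g(a)))\big).$$
The only difference is that under $p_1$ the pointer selects the evaluation point.

**Theorem 5.** Let $\nu\ge32$ and $M_0=NsT/4$.

1. The channels $p_0$ and $p_1$ have the same $H(W)$, $H(V)$, $H(V|W)$ and curve $B$.
2. Under $p_0$, $R_{\rm ind}(M_0/c)\le17cT$ for every $c\ge1$.
3. Under $p_1$, $R_{\rm ind}(M_0)\ge sT/24$.

*Proof.* See Appendices E and F.

Consequently, let $\Lambda(M)$ be any formula depending only on $K,N,M$, these entropies and $B$. Suppose that $\Lambda(M)\le R_{\rm ind}(M)$ and $R_{\rm ind}(cM)\le\gamma\Lambda(M)$ for all libraries and all $M$. Taking $M=M_0/c$ gives
$$\gamma\ge\frac{\lfloor\sqrt{\nu/8}\rfloor}{408\,c}.$$
Theorem 4 provides such a formula with $c=2$ and $\gamma=2\sqrt\nu$. The order $\sqrt\nu$ is therefore exact for individually compressed placement.

To see where the gap comes from, note that a cache can hold a constant fraction of the polynomials, but only a fraction of order $1/s$ of the tables. Under $p_0$ this suffices, because the pointers are $s$ times shorter than the values. Under $p_1$, a receiver that holds a polynomial cannot cancel its value without knowing the pointer. The sender could broadcast all pointers, deliver whole polynomials, or code only across receivers that hold both components. Each option costs order $sT$, and the theorem shows that no other does better.

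**Remark 1.** By Corollary 1, an unbounded gap in total rate requires $H(V)\ne H(W)$. With equal entropies the gap persists in the excess over $R_0$. Append an independent noise symbol to $V$ so that $H(V)=H(W)$. Then $R_{\rm ind}(M_0)-R_0$ is at most $17T$ under $p_0$ and at least $sT/24-T$ under $p_1$ (see the end of Appendix F).

## VI. Numerical Results and Discussions

The table shows rates for $K=30$, $N\to\infty$, $\pi=1$, $H(W)=H(V)=1$ and $H(V|W)=0.3$. The middle row uses the placement of Fact 1 but delivers the old version first. Its difference from the last row isolates the effect of refining first.

| $M/N$ | $1/30$ | $1/10$ | $1/2$ |
|---|---|---|---|
| Bound of [3, Theorem 2] | 27.51 | 17.62 | 10.00 |
| Old version by Fact 1, then refinement | 23.50 | 15.75 | 9.94 |
| Theorem 2 | 19.15 | 13.73 | 9.66 |

Here $R_0=9$, and refining first multiplies the excess over $R_0$ by $I(W;V)/H(W)=0.7$.

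## VII. Conclusion

For memoryless updates of every file, the single-receiver curve determines the saving of a caching network within a constant factor. Under individually compressed placement, and with a constant factor of slack in memory, it determines the remaining rate only within a factor of order $\sqrt{\min\{K,N\}}$.

We have not proved Theorem 5(3) for caches that compress different files jointly. Either a polynomial gap holds for those caches too, or joint compression of *independent* files can outperform individual compression by a polynomial factor. Deciding between the two remains open.

## Appendix A: Proof of Theorem 1

Let $\tau=K\mu$ be an integer, let $\ell$ be the packet length, and fix $\epsilon>0$. Draw $2^{\ell(I(X_0;W)+\epsilon)}$ random base words. For each, draw $2^{\ell(I(X_1;W|X_0)+\epsilon)}$ further words according to $p(x_1|x_0)$.

By the covering lemma [24], with high probability each old packet has a jointly typical pair of words. Their indices are cached as in Sec. III. By the conditional typicality lemma [24], the new packet is also jointly typical with this pair with high probability.

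Let $S$ and $Q$ be independent random bin indices of the new packet, at rates $H(V|X_0,X_1)+\epsilon$ and $I(X_1;V|X_0)$. Joint typicality decoding recovers the packet from both words and $S$. The two rates sum to $H(V|X_0)+\epsilon$, so it also recovers the packet from the base word and $(S,Q)$.

Hence, once the refinements are sent, the $\tau$ receivers assigned to a requested packet know its key. Fact 1 gives each receiver all keys of its requested file, and it decodes that file.

The number of packets does not grow with $F$, so the total error probability vanishes for some choice of codebooks. Let $\epsilon\to0$. For noninteger $K\mu$, split each file between the two adjacent integers. ∎

## Appendix B: Lemma 1

Given a demand, list the requested files as $n_1,\dots,n_\kappa$ in uniformly random order. Choose a uniformly random requester $k_j$ of each $n_j$. The demand law is invariant under permutations of receivers and of files. Hence, given $\kappa$, the two lists are independent and uniform among lists of distinct elements.

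Entropies below are computed for a fixed demand and fixed lists, and $\mathbb E$ averages over these. For a sequence of schemes of finite rate, $H(Y)$ is at most the expected length of $Y$ plus $o(F)$.

**Lemma 1.** For any integer-valued function $\sigma=\sigma(\kappa)$ with $1\le\sigma\le\kappa$,
$$R^*(M)\ge R_0+\mathbb E[\sigma\Delta(\sigma m)].\tag{2}$$
Moreover,
$$R^*(M)\ge R_0+\mathbb E\sum_{j=1}^\kappa\Delta\Big(\frac{jM}{N-j+1}\Big).\tag{3}$$

*Proof.* Put $A_j=(Z_{k_1},\mathbf U_{n_1},\dots,Z_{k_j},\mathbf U_{n_j})$. Then
$$H(Y|A_{j-1})-H(Y|A_j)\ge I(Y;\mathbf U_{n_j}|A_{j-1},Z_{k_j}).$$
Summing and using Fano's inequality,
$$H(Y)\ge\sum_{j=1}^\kappa H(\mathbf U_{n_j}|A_{j-1},Z_{k_j})-o(F).\tag{4}$$
This also holds for $\pi<1$, conditionally on which files were updated.

Let $Z$ be a function of $\mathbf W$. Consider any $L$ library symbols $W^L$ and their updates $V^L$. With $X_i=(Z,W^{i-1})$, we have $X_i-W_i-V_i$ and $\sum_iI(X_i;W_i)=I(Z;W^L)$. By convexity of $\Delta$,
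$$H(V^L|Z)\ge\sum_iH(V_i|X_i)\ge LH(V|W)+L\Delta\big(I(Z;W^L)/L\big).\tag{5}$$

For (2), let $Z=(Z_{k_1},\dots,Z_{k_\sigma})$. The first $\sigma$ terms of (4) sum to at least $H(\mathbf V_{n_1},\dots,\mathbf V_{n_\sigma}|Z)$. Each other term is at least $FH(V|W)$. By Han's inequality and the independence of the files, the average of $I(Z;\mathbf W_{n_1},\dots,\mathbf W_{n_\sigma})$ over the file list is at most $(\sigma/N)H(Z)\le\sigma^2mF$. Apply (5) with $L=\sigma F$, and then Jensen's inequality.

For (3), bound term $j$ of (4) below by $H(\mathbf V_{n_j}|Z)$, where now $Z=(Z_{k_1},\dots,Z_{k_j},\mathbf W_{n_1},\dots,\mathbf W_{n_{j-1}})$. The mutual informations between $Z$ and the other $N-j+1$ files sum to at most $jMF$. Apply (5) with $L=F$, and then Jensen's inequality. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

### A. Achievability

Take $X_0$ constant and $X_1=W$, and announce which files were updated. Treat updated packets as in Appendix A. Compress each packet that was not updated to rate $H(W)+\epsilon$, and split the result into a key of rate $I(W;V)$ and a remainder. Refinements and keys cost the first two terms of the theorem.

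The remainders are needed only by receivers whose files were not updated. Call these receivers active. Group the packets by the set of inactive receivers that store them. Each group has the form required by Fact 1 for the active receivers.

The count in Fact 1 is the sum over $j$ of the number of packets of a file missed by $j$ given receivers, so it is additive over the groups. The remainders therefore cost $H(W|V)\,r_{\kappa'}(\tau)$ as $\epsilon\to0$. Noninteger $K\mu$ is handled as before.

### B. Converse

Give each receiver its stored symbols uncompressed. Apply (4) with the $\kappa'$ files that were not updated listed first, in random order within each of the two classes. Given $(\kappa,\kappa')$, the lists are still uniform.

Let $\theta_j$ be the fraction of file $n_j$ stored by none of $k_1,\dots,k_j$. Term $j$ of (4), divided by $F$, equals $\theta_jH(W)$ for $j\le\kappa'$. It equals $H(V|W)+\theta_jI(W;V)$ for $j>\kappa'$.

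A library symbol is stored by at most $K\mu$ receivers on average. Since $c_j$ is convex and nonincreasing, $\mathbb E[\theta_j|\kappa,\kappa']\ge c_j(K\mu)$. Sum over $j$, using $H(W)=I(W;V)+H(W|V)$ and $\mathbb E[\kappa-\kappa']=\pi\bar\kappa$. ∎

### C. Corollary 1

The case $\mu=0$ is immediate. For $\mu>0$, take $\sigma=\min\{\kappa,h\}$ in (2). Since $B(x)\le x$ and $H(V)=H(W)$,
$$R^*(M)\ge H(W)\,\mathbb E[\sigma](1-h\mu).$$

If $\mu\ge1/4$, take $h=1$. Then (1) gives $r_\kappa(K\mu)\le4(1-\mu)$.

If $\mu<1/4$, take $h=\lfloor1/(2\mu)\rfloor$. Then $4h\mu(1-h\mu)\ge1-4\mu^2\ge1-\mu$, so
$$r_\kappa(K\mu)\le\min\Big\{\kappa,\frac{1-\mu}\mu\Big\}\le\sigma\frac{1-\mu}{h\mu}\le4\sigma(1-h\mu).$$

In both cases $I(W;V)\,\mathbb E[r_\kappa(K\mu)]\le4R^*(M)$. Add $R_0\le R^*(M)$. ∎

## Appendix D: Proofs of Theorems 3 and 4

### A. Theorem 3

The events that different files are requested are pairwise negatively correlated, because $(1-2/N)^K\le(1-1/N)^{2K}$ for $N\ge2$. Hence $\mathbb E\kappa^2\le\bar\kappa^2+\bar\kappa$. By (2) with $\sigma=\kappa$ and the concavity of $B$,
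$$G(M)\le\mathbb E[\kappa B(\kappa m)]\le\bar\kappa B\big(m\,\mathbb E\kappa^2/\bar\kappa\big)\le\bar\kappa B\big((\bar\kappa+1)m\big).$$

In Theorem 1, let $X_0$ be constant and let $X_1$ attain $B(m/\mu)$. The saving is
$$\big(\bar\kappa-\mathbb E[r_\kappa(K\mu)]\big)B(m/\mu).\tag{6}$$
Choose $\mu=1/(\bar\kappa+1)$. By (1) and Jensen's inequality, the first factor is at least $\bar\kappa(1-\mu)^{\bar\kappa}\ge\bar\kappa/e$.

Now let $N\to\infty$, so that $\kappa=K$ with probability tending to one. By (3) and concavity,
$$\limsup G\le\sum_{j=1}^KB(jm)\le KB\Big(\frac{K+1}2m\Big).$$
Since $r_K(2)=(K-2)/3$, choosing $\mu=2/K$ in (6) gives
$$\liminf G\ge\frac23(K+1)B\Big(\frac{Km}2\Big)\ge\frac23KB\Big(\frac{K+1}2m\Big),$$
where the last step holds because $B(x)/x$ is nonincreasing. ∎

### B. Theorem 4

The lower bound is (2) with $\sigma=\min\{\kappa,h\}$, since $\Delta$ is nonincreasing.

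For the upper bound, let $h=\lceil\sqrt\nu\rceil$ and $\mu=1/h$. Let $X_0$ and $X_1$ attain $B(m)$ and $B(hm)$, and take them conditionally independent given $W$. Then $I(X_1;W|X_0)\le hm$, so Theorem 1 uses memory at most $2M$. Also
$$H(V|X_0,X_1)\le H(V|W)+\Delta(hm),\qquad I(X_1;V|X_0)\le I(W;V|X_0)=\Delta(m).$$
By (1), the rate is at most $R_0+\bar\kappa\Delta(hm)+(h-1)\Delta(m)$.

We have $\Delta(m)\le E(M)$. Since $\min\{\kappa,h\}\ge\kappa h/\nu$, we also have $\bar\kappa\Delta(hm)\le(\nu/h)E(M)$. Finally, $\nu/h+h-1\le2\sqrt\nu$. ∎

## Appendix E: Lemma 2

Consider one file under $p_1$, and fix its addresses $a_1,\dots,a_F$. Write $\mathbf f=(f_i)$ for its polynomials, $\mathbf u=(g_i(a_i))$ for the selected pointers, and $\mathbf v=(f_i(\xi(a_i,u_i)))$ for the values. The $f_i$ and $u_i$ are independent and uniform.

The next lemma says that a variable cannot replace $\mathbf f$ as a reference for $(\mathbf u,\mathbf v)$ unless it reveals much of $\mathbf f$ or much of $\mathbf u$.

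**Lemma 2.** For every discrete random variable $C$ jointly distributed with $(\mathbf f,\mathbf u)$,
$$sTF\le I(\mathbf f;C)+s\,I(\mathbf f;\mathbf u,\mathbf v|C)+s^2I(\mathbf u;C|\mathbf f)+s^2F\log(2s).\tag{7}$$

*Proof.* Given $(\mathbf f,C)$, draw $s$ independent copies $\mathbf u^1,\dots,\mathbf u^s$ from the conditional law of $\mathbf u$. Let $\mathbf v^1,\dots,\mathbf v^s$ be the corresponding values of the same polynomials, and put $P=(\mathbf u^j,\mathbf v^j)_{j\le s}$. Subadditivity and conditional independence give
$$I(\mathbf f;P|C)\le s\,I(\mathbf f;\mathbf u,\mathbf v|C).\tag{8}$$

Let $q_{ij}$ be the probability that $u_i^j$ equals one of $u_i^1,\dots,u_i^{j-1}$. Describe $u_i^j$ by saying whether this happens, and then giving either the earlier index or the pointer itself. This shows that
$$H(u_i|\mathbf f,C)\le H(u_i^j|u_i^1,\dots,u_i^{j-1})\le\log(2s)+(1-q_{ij})t.$$
On the other hand, $\sum_iH(u_i|\mathbf f,C)\ge H(\mathbf u|\mathbf f,C)=tF-I(\mathbf u;C|\mathbf f)$. Hence, for each $j$,
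$$t\sum_iq_{ij}\le I(\mathbf u;C|\mathbf f)+F\log(2s).$$

If $b$ of the $s$ pointers at position $i$ are repeats, then $P$ specifies $f_i$ at $s-b$ distinct points. This leaves $2^{bT}$ possible polynomials. Since $T=st$,
$$H(\mathbf f|P)\le T\sum_{i,j}q_{ij}\le s^2\big(I(\mathbf u;C|\mathbf f)+F\log(2s)\big).\tag{9}$$
Substitute (8) and (9) into $sTF=H(\mathbf f)\le I(\mathbf f;C)+I(\mathbf f;P|C)+H(\mathbf f|P)$. ∎

## Appendix F: Proof of Theorem 5

### A. The Curves Coincide

For either channel, write $V=(a,O_a)$, where $O_a$ is the pointer-value pair at address $a$. Distinct addresses give distinct evaluation points, whatever the table $g$. Hence any $s$ of the $O_a$ are independent and uniform on $t+T$ bits, and all $D$ of them determine $W$. In particular, $H(V)=\log D+t+T$ and $H(V|W)=\log D$.

If $X-W-V$ and $I(X;W)\le x$, then $I(X;V)=\frac1D\sum_aI(X;O_a)$. Averaging over sets of $s$ addresses gives $I(X;V)\le x/s$. The inequality $\sum_aH(O_a|X)\ge H(W|X)\ge sT+Dt-x$ gives a second bound. Together,
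$$B(x)\le\min\Big\{\frac xs,\ T+\frac{x-sT}D,\ T+t\Big\}.$$
The three corners are attained by a constant $X$, by $X=f$, and by $X=W$. By concavity, equality holds for both channels.

### B. Achievable Rate under $p_0$

Broadcast the addresses, at rate at most $\nu\log D\le T$. Place the polynomials as in Fact 1 with fraction $1/(8c)$. Separately, place the tables with fraction $1/(8cs)$. The memory used is $NsT/(4c)=M_0/c$.

Given the address, a polynomial determines its value and a table determines its pointer. We can therefore apply Fact 1 to the values and to the pointers separately. By (1), these cost at most $8cT$ and $8cst=8cT$. The total is at most $17cT$.

### C. Converse under $p_1$

Fix a sequence of schemes with individually compressed placement. We have $\bar\kappa\ge N(1-e^{-K/N})\ge(1-1/e)\nu$ and $\kappa\le\nu$. It follows that $\mathbb P(\kappa\ge\nu/4)\ge1/2$. Since $2s^2\le\nu/4$, the event $\kappa\ge2s^2$ has probability at least $1/2$.

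From now on, $\mathbb E$ is conditioned on this event and averages over the demand and the lists of Appendix B. Every entropy and mutual information is also conditioned on the addresses of all files, which are independent of $\mathbf W$. Define
$$\rho=\mathbb E\,I(\mathbf W;Y)/F.$$
The rate is at least $\rho/2-o(1)$. Independence of the files gives $\sum_nH(Z_{k,n})=H(Z_k)\le MF$, so
$$\mathbb E\,H(Z_{k_i,n_j})\le mF\qquad(i,j\le s).\tag{10}$$

Let $\Gamma_j=(Z_{k_1},\mathbf W_{n_1},\dots,Z_{k_j},\mathbf W_{n_j})$. Fix $j\le s$, and write $k=k_j$ and $n=n_j$. Let $\Gamma^-$ be $\Gamma_{j-1}$ with the components $Z_{k_i,n}$, $i<j$, deleted. Let $Z_k^-$ be $Z_k$ with $Z_{k,n}$ deleted. Then $(\Gamma^-,Z_k^-)$ is independent of $\mathbf W_n$.

We apply Lemma 2 to file $n$ with
$$C=(Y,\ \Gamma^-,\ Z_{k,n}),$$
and bound the three information terms of (7) in turn.

**1) $C$ reveals little about the polynomials.** Since $\Gamma^-$ is independent of $\mathbf f$, we have $I(\mathbf f;C)\le H(Z_{k,n})+I(\mathbf W;Y)$. By (10),
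$$\mathbb E\,I(\mathbf f;C)\le(m+\rho)F.\tag{11}$$

**2) $C$ is almost as good a reference as the polynomials.** Receiver $k$ decodes $(\mathbf u,\mathbf v)$ from $(C,Z_k^-)$. Therefore
$$\begin{aligned}
I(\mathbf f;\mathbf u,\mathbf v|C)
&\overset{(a)}\le I(\mathbf W_n;Z_k^-|Y,\Gamma^-,Z_{k,n})+o(F)\\
&\overset{(b)}\le I(\mathbf W_n,Y;Z_k^-|\Gamma^-)+o(F)\\
&\overset{(c)}= I(Y;Z_k|\Gamma_{j-1},\mathbf W_n)+o(F)\\
&\le I(Y;\Gamma_j|\Gamma_{j-1})+o(F).
\end{aligned}$$
Here (a) is Fano's inequality, and (b) holds because $Z_{k,n}$ is a function of $\mathbf W_n$. Step (c) uses the independence noted above and the fact that $\mathbf W_n$ determines all deleted components. The last bound telescopes in $j$, and $I(Y;\Gamma_s)\le I(Y;\mathbf W)$. Hence
$$\frac1s\sum_{j=1}^s\mathbb E\,I(\mathbf f;\mathbf u,\mathbf v|C)\le\frac{\rho F}s+o(F).\tag{12}$$

**3) $C$ reveals little about the pointers.** Restoring the deleted components of $\Gamma_{j-1}$,
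$$\begin{aligned}
I(\mathbf u;C|\mathbf f)&\le I(\mathbf u;Y,\Gamma_{j-1},Z_{k,n}|\mathbf f)\\
&\le I(\mathbf u;\tilde Z|\mathbf f)+I(\mathbf W_n;Y|\Gamma_{j-1}),
\end{aligned}$$
where $\tilde Z=(Z_{k_1,n},\dots,Z_{k_j,n})$.

For the first term, add the same element of $\mathbb Z_D$ to all addresses of file $n$. The $D$ possible shifts select pointer vectors that are independent of each other and of $\mathbf f$. Their mutual informations with $\tilde Z$, given $\mathbf f$, thus sum to at most $H(\tilde Z)$. The addresses are uniform and $\tilde Z$ does not depend on them. So the first term is at most $H(\tilde Z)/D$, and by (10) its mean is at most $smF/D=mF/s^2$.

For the second term, each component of $\Gamma_{j-1}$ is a function of a single file. The files therefore remain independent given $\Gamma_{j-1}$, and
$$\sum_{n'}I(\mathbf W_{n'};Y|\Gamma_{j-1})\le I(\mathbf W;Y|\Gamma_{j-1})\le I(\mathbf W;Y).$$
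Given the demand and the first $j-1$ entries of the lists, $n$ is uniform among $\kappa-j+1\ge s^2$ files. So the second term has mean at most $\rho F/s^2$. Altogether,
$$\mathbb E\,I(\mathbf u;C|\mathbf f)\le(m+\rho)F/s^2.\tag{13}$$

Average (7) over the addresses, the demand, the lists and $j\le s$. By (11)–(13),
$$sT\le3\rho+2m+s^2\log(2s)+o(1).$$
At $M=M_0$ we have $2m=sT/2$. Also $t\ge4\log(2s)$, so $s^2\log(2s)\le sT/4$. Thus $\rho\ge sT/12-o(1)$, and $R_{\rm ind}(M_0)\ge sT/24$. ∎

For Remark 1, let the appended noise have entropy $\eta$ per symbol. The lower bound on $\rho$ is unchanged. The noise of the requested files is decodable from $(\mathbf W,Y)$, so Fano's inequality gives $H(Y)\ge I(\mathbf W;Y)+\kappa\eta F-o(F)$ for every demand. The rate under $p_1$ is therefore at least $\bar\kappa\eta+sT/24$, while $\bar\kappa\eta\le R_0\le\bar\kappa\eta+T$. Under $p_0$, send the noise uncoded at rate $\bar\kappa\eta$.
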